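\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\edfn}{\stackrel{\triangle}{=}}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bG}{\boldsymbol G}
\newcommand{\bE}{\boldsymbol E}
\newcommand{\calA}{\mathcal A}
\newcommand{\calC}{\mathcal C}
\newcommand{\calE}{\mathcal E}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\calR}{\mathcal R}
\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\reals}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\xio}{\xi_{\rm opt}}

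\begin{document}
\title{Erasure Decoding With Optimized Codes:\\
Undecidability of Universality and Uncomputability of Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav and Feder asked what fraction of Forney's erasure and undetected--error
exponents can be attained by a decoder that does not know the channel. For the usual
random coding ensembles, the answer is a single--letter formula. We prove that no
computable formula exists once the code is optimized as well. From any Turing machine,
we construct two discrete memoryless channels with positive rational transition
probabilities, a rate and a threshold, such that the best fraction is $1$ if the
machine halts and $0$ if it does not. The obstruction is present for a known channel
too. No algorithm approximates, within any fixed additive constant, the best
undetected--error exponent at vanishing erasure probability. This holds even for
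positive channels at rates between the cutoff rate and capacity, where the ordinary
reliability function is known exactly. The zero--error average--list--size capacity
cannot be approximated either. In all of these results, the alphabets are finite but
depend on the machine. The proof starts from the theorem ${\rm MIP}^*={\rm RE}$ and
uses the asymmetry of undetected errors to make good classical codes represent
quantum strategies.
\end{abstract}

\section{Introduction}

A receiver that is allowed to say ``no decision'' can protect itself against a channel
that turns out to be worse than expected. This option underlies error detection, ARQ
and rateless transmission. For a known discrete memoryless channel (DMC), Forney
\cite{Forney} found the best decision rule and gave random coding bounds on the
exponents of erasures and of undetected errors. The exact random coding exponents were
found later by Somekh--Baruch and Merhav \cite{SM}.

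The erasure option is needed most when the channel is unknown, and then Forney's rule
cannot be applied. Universal substitutes were proposed by Csisz\'ar and K\"orner
\cite{CK}, by Moulin \cite{Moulin}, and recently by Elkayam and Feder \cite{EF}. Merhav
and Feder \cite{MF} posed the problem in competitive terms: given a family of channels,
a rate $R$ and a threshold $T$, what is the largest fraction $\xi$ of Forney's exponent
that one decoder can guarantee on all members of the family? They found a decoder that
is asymptotically optimal for {\it every} code. They then averaged over a random code,
obtained a single--letter lower bound on $\xi$, and conjectured it to be tight.
Huleihel, Weinberger and Merhav \cite{HWM} showed that it is not tight in general, and
gave the exact single--letter expression for ensembles of fixed composition.

Thus, the best decoder is known, and so is its performance with a random code. What
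remains is the fundamental limit itself, namely, the performance with the best code.
One might hope for a formula, or at least for a sequence of converse bounds that
approaches the truth. We show that for general DMC's there is neither.

Our first coding result is that universality is undecidable, already for families of
two channels with positive rational transition probabilities. No algorithm, given the
two channels, $R$ and $T$, can distinguish the case where some code attains Forney's
exponents in full on both channels from the case where no code attains any positive
fraction of them. One of the two channels is almost noiseless, and the other has
capacity below $R$. All that is asked of the receiver is to decode when the channel is
good and to refrain from deciding when it is bad.

Our second result concerns Forney's original problem. For a single known positive
channel, the best undetected--error exponent at vanishing erasure probability cannot be
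approximated within any additive constant. The same is true of the reliability function
of rateless codes with stop feedback. The rates that we use lie above the cutoff rate,
and they can be placed above any prescribed fraction of capacity. At such rates the
reliability function without erasures is given by the sphere--packing bound, so the
difficulty is created by the erasure option. Our third result treats the list--decoding
end of Forney's trade--off: the zero--error average--list--size capacity
\cite{ACZ}, \cite{Telatar} cannot be approximated within any additive constant.

In all three results the alphabets are part of the input, and those produced by our
reduction are very large. We make no claim about any fixed alphabet size.

Uncomputability has appeared in information theory before. It is known for the capacity
of finite--state channels \cite{EP}, for the solvability of network coding problems
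\cite{Li}, and, very recently, for the capacities of some memoryless networks (see
\cite{GN} and the work of Peng described there) and for quantum capacity \cite{QC}.
Boche and Deppe \cite{BD} proved that the reliability function is not computable when
the transition probabilities are specified by programs that approximate them, in which
case even the zero pattern of the channel cannot be read off. Here, the channels are
classical, memoryless and point--to--point, and they are given by exact rational tables.
Our source of undecidability is the theorem ${\rm MIP}^*={\rm RE}$ of Ji, Natarajan,
Vidick, Wright and Yuen \cite{JNVWY} on games with entangled players. Problems of that
type have been linked to entanglement--assisted communication \cite{BMZ}. In our
problems there is no entanglement. Its role is played by the dependence between
different coordinates of a codeword.

The paper is organized as follows. Section 2 contains notation and the known results
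that we use, and Section 3 defines the quantities under study. In Section 4, we state
our main technical theorem, on the minimum of a quadratic form over probability
distributions, and build channels from it. Sections 5, 6 and 7 treat universal decoding,
known channels and list decoding, respectively. Section 8 concludes. The technical
theorem is proved in the appendix.

\section{Notation and Preliminaries}

Alphabets are written in calligraphic letters and $n$--vectors in bold face. Random
vectors are capitalized, and $\bE$ stands for expectation. Logarithms are natural. A
function of two letters is extended to vectors by taking products, e.g.,
$P(\by|\bx)=\prod_{i=1}^nP(y_i|x_i)$. A matrix or a channel is {\it positive} if all its
entries are. The letter $\calM$ denotes a Turing machine, run on the empty input. When we
say that an object {\it can be computed}, we mean by an algorithm that receives the
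description of $\calM$ and always terminates.

A rate--$R$ code $\calC$ for a DMC $P$ from $\calX$ to $\calY$ has
$M=\lceil e^{nR}\rceil$ equiprobable codewords $\bx_1,\ldots,\bx_M\in\calX^n$. An erasure
decoder $\calR$ consists of disjoint sets $\calR_1,\ldots,\calR_M\subseteq\calY^n$.
It outputs $m$ on $\calR_m$ and erases elsewhere. The probabilities of failing to decode
correctly and of making an undetected error are, respectively,
\[
\Pr\{\calE_1\}=\frac1M\sum_m P(\calR_m^c|\bx_m),\qquad
\Pr\{\calE_2\}=\frac1M\sum_m\sum_{m'\ne m}P(\calR_m|\bx_{m'}).
\]
Forney's rule with threshold $T>0$ outputs $m$ if
\begin{equation}
\label{rule}
P(\by|\bx_m)\ge e^{nT}\sum_{m'\ne m}P(\by|\bx_{m'}).
\end{equation}
Summing (\ref{rule}) over $\calR_m$ shows that $\Pr\{\calE_2\}\le e^{-nT}$ for every
code. Forney \cite{Forney} proved that the exponents $E_1(R,T)$ and $E_1(R,T)+T$ are
achievable for $\calE_1$ and $\calE_2$, where
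\begin{equation}
\label{E1}
E_1(R,T)=\sup_{Q,\;0<s\le\rho\le1}\bigg\{-\ln\sum_y\Big[\sum_xQ(x)P^{1-s}(y|x)\Big]
\Big[\sum_{x'}Q(x')P^{s/\rho}(y|x')\Big]^\rho-\rho R-sT\bigg\}.
\end{equation}
This exponent is non--negative, and it vanishes when $R$ exceeds capacity, by the
converse to the coding theorem. Keeping only the term $x'=x$ shows that the sum over $y$
is at least $\sum_xQ^{1+\rho}(x)\ge1/|\calX|$. Hence, $E_1(R,T)\le\ln|\calX|$.

We need one result from outside information theory. A {\it game} consists of finite sets
of questions and answers, a rational distribution $\pi(x,y)$ on pairs of questions, and a
predicate $w(x,y,a,b)\in\{0,1\}$. A {\it strategy} of dimension $n$ assigns to each
question $x$ complex $n\times n$ orthogonal projections $\{P_{xa}\}_a$ that sum to the
identity. With $\tau=\frac1n\Tr$, its {\it value} is
\[
\sum_{x,y}\pi(x,y)\sum_{a,b}w(x,y,a,b)\,\tau(P_{xa}P_{yb}).
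\]

\medskip\noindent
{\bf Fact} (${\rm MIP}^*={\rm RE}$ \cite{JNVWY}; for this form, see also
\cite[Theorem 1.1]{BCV}). {\it A game can be computed from $\calM$, such that if $\calM$
halts, then some finite--dimensional strategy has value $1$, and if $\calM$ does not
halt, then every finite--dimensional strategy has value at most $1/2$.}

\section{Optimized Codes -- Problem Description}

Let $\{P_\theta,\ \theta\in\Theta\}$ be a family of DMC's. Write $\Pr_\theta$ for
probabilities under $P_\theta$, and $E_1(R,T,\theta)$ for its exponent (\ref{E1}). For
$\xi\in[0,1]$, the competitive minimax criterion of \cite{MF} is
\begin{equation}
\label{Kn}
K_n(\calC)=\min_{\calR}\max_{\theta\in\Theta}
\frac{\Pr_\theta\{\calE_2\}+e^{-nT}\Pr_\theta\{\calE_1\}}{e^{-n[\xi E_1(R,T,\theta)+T]}}.
\end{equation}
In \cite{MF} and \cite{HWM}, this quantity is averaged over an ensemble of codes. We
minimize it instead, and define
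\[
\xio(R,T)\edfn\sup\Big\{\xi\in[0,1]:\ \limsup_{n\to\infty}\frac1n\ln\min_{\calC}K_n(\calC)\le0\Big\}.
\]
The value $\xi=0$ always qualifies, since the decoder may always erase.

For a single known channel, we consider three further quantities.
\begin{enumerate}
\item The {\it decision--feedback exponent} $E_{\rm f}(R)$ is the supremum of all $E$ for
which there are rate--$R$ codes and erasure decoders with $\Pr\{\calE_1\}\to0$ and
$\Pr\{\calE_2\}\le e^{-nE}$ for all large $n$.
\item A {\it stop--feedback code} has $M$ infinite codewords. The receiver decides at a
stopping time of the output process, and there is no other feedback. Let $\bar n$ be the
mean stopping time and $P_e$ the error probability. Then $E_{\rm sf}(R)$ is the supremum
of $\liminf(-\ln P_e)/\bar n$ over sequences of such codes with $\bar n\to\infty$ and
$\liminf(\ln M)/\bar n\ge R$.
\item The {\it zero--error list decoder} outputs all $m$ with $P(\by|\bx_m)>0$. It is the
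limit of (\ref{rule}) as $T\to-\infty$. The {\it average--list--size capacity} $C_\ell$ is
the supremum of the rates at which the expected number of incorrect messages on the list
can be made to vanish.
\end{enumerate}
A single--letter characterization is useful because it can be evaluated to any desired
accuracy \cite{CK}. We ask whether these four quantities can be so evaluated by any
method.

\section{An Uncomputable Quadratic Form}

For a positive matrix $\Psi=\{\Psi(a,b),\ a,b\in\calA\}$, not necessarily symmetric, let
\begin{equation}
\label{Phi}
Z_n(\Psi)\edfn\min_Q\sum_{\ba,\bb\in\calA^n}Q(\ba)Q(\bb)\Psi(\ba,\bb),\qquad
\Phi(\Psi)\edfn\sup_{n\ge1}\Big\{-\frac1n\ln Z_n(\Psi)\Big\},
\end{equation}
where $Q$ ranges over all distributions on $\calA^n$. Product distributions give
$Z_{n+n'}\le Z_nZ_{n'}$, so the supremum is also the limit as $n\to\infty$.

\begin{theorem}
\label{core}
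From $\calM$ and a positive integer $\Delta$, one can compute a finite set $\calA$ and a
positive rational matrix $\Psi$, such that $\Phi(\Psi)\ge\Delta$ if $\calM$ halts and
$\Phi(\Psi)\le-\Delta$ otherwise.
\end{theorem}

The proof is given in the appendix. Let us explain its idea.

Symmetric forms of the type (\ref{Phi}) are familiar from the expurgated bound
\cite{Gallager} and from the Motzkin--Straus formula for the independence number
\cite{MS}. Undetected errors give rise to asymmetric ones, because the chance of mistaking
$\bx$ for $\bx'$ may be very different from the chance of mistaking $\bx'$ for $\bx$. We
take the letters to be points of $\reals^d$, and include in $\Psi(x,x')$ a factor
$\exp\{\Lambda x^\top Jx'\}$, where $J$ is antisymmetric and $\Lambda$ is large. Each pair
of vectors enters (\ref{Phi}) in both orders. Hence, a large value of
$\sum_ix_i^\top Jx_i'$ is penalized whatever its sign, and the minimization effectively
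imposes an {\it equality}. We show that every good $Q$ then resembles a Gaussian
distribution on a subspace of $\reals^d\otimes\reals^n$ on which this bilinear form
vanishes. The projection onto such a subspace is a $d\times d$ array of $n\times n$
blocks, and these blocks need not commute. The rest of $\Psi$ is designed to reward blocks
that form a perfect strategy. The block length of the code thus becomes the dimension of
the strategy.

We now turn $\Psi$ into channels. Let $c\ge3$ be an integer that exceeds all row sums of
$\Psi$. Define a positive channel $V$ from $\calA$ to $\calA\cup\{*\}$ by
$V(b|a)=\Psi(a,b)/c$ for $b\in\calA$, with the remaining mass on $*$. Let $v$ be its
smallest entry, so that $v\le1/(|\calA|+1)$. For an integer $q$, let
\[
\calX=\calA\times\{1,\ldots,q\},\qquad\calY=(\calA\cup\{*\})\times\{1,\ldots,q\}.
\]
We call the two components of a letter its {\it label} and its {\it tag}. For
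$\theta\in[0,1]$, let
\begin{equation}
\label{family}
P_\theta\big((b,j)\,\big|\,(a,i)\big)=(1-\theta)\,1\{(b,j)=(a,i)\}+\frac{\theta}{q}V(b|a).
\end{equation}
Thus, $P_0$ is noiseless, whereas $P_1$ passes the label through $V$ and destroys the tag.

Three simple observations will be used repeatedly. First, $\bar Z_n\edfn c^{-n}Z_n(\Psi)$
satisfies
\begin{equation}
\label{Zbar}
\bar Z_n\ge v^n,\qquad\bar Z_n\ge e^{-n[\ln c+\Phi(\Psi)]},\qquad
-\frac1n\ln\bar Z_n\to\ln c+\Phi(\Psi).
\end{equation}
Second, if $\bb$ and $\ba$ differ in at most $j$ positions, then for every $\ba'$,
\begin{equation}
\label{near}
v^j\,V(\ba|\ba')\le V(\bb|\ba')\le v^{-j}\,V(\ba|\ba').
\end{equation}
Third, let $\ba_1,\ldots,\ba_L\in\calA^n$, with repetitions allowed. Substituting their
empirical distribution in (\ref{Phi}) gives
\begin{equation}
\label{pairs}
\sum_{m\ne m'}V(\ba_m|\ba_{m'})\ge L^2\bar Z_n-L,
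\quad\mbox{which is at least }\tfrac12L^2\bar Z_n\mbox{ if }L\ge2v^{-n}.
\end{equation}
We denote by $Q_n$ a minimizer in (\ref{Phi}), and by $\ba_m$ the label vector of a
codeword $\bx_m$.

\section{Unknown Channel -- Undecidability of Universality}

\begin{theorem}
\label{universal}
From $\calM$, one can compute a family of two positive rational DMC's and positive
integers $R$ and $T$, such that
\[
\xio(R,T)=\begin{cases}1&\mbox{if $\calM$ halts,}\\0&\mbox{otherwise.}\end{cases}
\]
Consequently, no algorithm approximates $\xio(R,T)$ with error smaller than $1/2$ for all
such families, rates and thresholds.
\end{theorem}

\noindent
{\it Comment:} The family is $\{P_\theta,P_1\}$ for a small $\theta$, and the proof also
covers $\theta=0$. In that case, if $\calM$ halts, the universal decoder never fails on
$P_0$, while on $P_1$ the rate is above capacity. No code and decoder designed for the true
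channel can then achieve a better exponent of the numerator of (\ref{Kn}). The result is
therefore not caused by any slack in Forney's bound.

\medskip\noindent
{\it Proof.} Apply Theorem \ref{core} with $\Delta=4$. Choose integers $R$, $q$ and $T$,
and then a rational $\delta\in(0,1/8]$, such that
\[
R\ge\ln\frac1v+1,\qquad\ln q\ge R+4,\qquad|T-[\ln(qc)-R]|\le1,\qquad
\delta\ln\frac{|\calY|}{v}\le1.
\]
The capacity of $P_1$ is at most $\ln(|\calA|+1)<R$, and so $E_1(R,T,1)=0$. For $\theta=0$,
uniform $Q$, $\rho=1$ and $s=1/(T+1)$, the expression in braces in (\ref{E1}) equals
$\ln|\calX|-R-sT\ge3$. It is an explicit continuous function of $\theta$. We can therefore
compute a rational $\theta>0$ with
\[
E_1(R,T,\theta)>0,\qquad\theta\le\delta/2,\qquad2\theta^\delta\le e^{-T}/|\calX|.
\]

Suppose that $\calM$ halts. A Hamming ball of radius $2\delta n$ in $\{1,\ldots,q\}^n$ has
at most $2^nq^{2\delta n}\le e^{3n}$ points. Hence, we can greedily select $M$ tag vectors
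at mutual distances larger than $2\delta n$. Draw the label vectors independently under
$Q_n$, and let $\calR_m$ be the Hamming ball of radius $\delta n$ around $\bx_m$ in
$\calY^n$. These balls are disjoint, and
\[
{\Pr}_\theta\{\calE_2\}\le{\Pr}_\theta\{\calE_1\}\le2^n\theta^{\delta n}
\le e^{-nT}|\calX|^{-n}\le e^{-n[E_1(R,T,\theta)+T]}.
\]
Each ball has at most $2^n|\calY|^{\delta n}$ points. By (\ref{near}),
$P_1(\calR_m|\bx_{m'})\le e^{2n}q^{-n}V(\ba_m|\ba_{m'})$. Averaging over the labels, we
find a code with
\[
{\Pr}_1\{\calE_2\}\le e^{n(R+2)}q^{-n}\bar Z_n.
\]
By (\ref{Zbar}), the exponent of this bound tends to $\ln(qc)-R-2+\Phi(\Psi)\ge T+1$. Thus,
for $\xi=1$ and all large $n$, we have $K_n(\calC)\le2$.

Suppose now that $\calM$ does not halt, and that $K_n(\calC)$ is sub--exponential for some
$\xi>0$ and some sequence of codes. The minimizing decoders then satisfy
$\Pr_\theta\{\calE_1\}\to0$ and $\Pr_1\{\calE_2\}\le e^{-nT+o(n)}$. Under $P_\theta$, the
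output is within distance $\delta n$ of the input with probability tending to one. So for
large $n$, at least $M/2$ messages have a vector $\by_m\in\calR_m$ within distance
$\delta n$ of $\bx_m$. By (\ref{near}),
$P_1(\by_m|\bx_{m'})\ge e^{-n}q^{-n}V(\ba_m|\ba_{m'})$. We apply (\ref{pairs}) to these
messages, noting that $M/2\ge2v^{-n}$, and obtain
\[
{\Pr}_1\{\calE_2\}\ge\frac M8e^{-n}q^{-n}\bar Z_n
\ge\frac18e^{-n[\ln(qc)-R+1+\Phi(\Psi)]}\ge\frac18e^{-n(T-2)}.
\]
This is a contradiction, and Theorem \ref{universal} is proved.

\section{Known Channel -- Uncomputability of the Trade--off}

Recall that the cutoff rate of a channel $W$ is
$R_0=\max_Q\{-\ln\sum_y[\sum_xQ(x)\sqrt{W(y|x)}]^2\}$. Between $R_0$ and the capacity $C$,
the random coding and sphere--packing exponents coincide, and so they give the reliability
function of ordinary decoding \cite{Gallager}.

\begin{theorem}
\label{known}
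From $\calM$ and a positive integer $\Delta$, one can compute a positive rational DMC $W$
and positive integers $R$ and $T$, with $\max\{R_0,(1-1/\Delta)C\}<R<C$, such that the
following holds.
\begin{enumerate}
\item If $\calM$ halts, there are rate--$R$ codes and decoders for which $\Pr\{\calE_1\}$
decays exponentially and $\Pr\{\calE_2\}\le e^{-n(T+\Delta)}$.
\item If $\calM$ does not halt, every sequence of rate--$R$ codes and decoders with
$\Pr\{\calE_2\}\le e^{-n(T-\Delta)}$ has $\Pr\{\calE_1\}\to1$.
\end{enumerate}
\end{theorem}

\noindent
{\it Proof.} Apply Theorem \ref{core} with $\Delta+15$ in place of $\Delta$. The channel
$W$ consists of $P_\theta$ in parallel with an independent channel $W'$, whose purpose is
to lift the rate above $R_0$. The input alphabet of $W'$ is $\{1,\ldots,r\}$. With
probability $1/2$, it outputs a blank. Otherwise, it delivers its input, except that with
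probability $\epsilon$ it overwrites the input by a uniformly chosen symbol.

The parameters are chosen in the following order. Take a rational $\theta\in(0,1/4]$ with
$\theta\ln(1/v)\le1/4$, and let $\beta=1/\ln[1/(\theta v)]$, so that $\beta<1/2$. Take $q$
and $r$ with
\[
\theta\ln q\ge1,\qquad\beta\ln q\ge\ln(1/v)+10,\qquad\ln r\ge2\Delta\ln(2|\calX|).
\]
Take an integer $R$ such that $R_1\edfn R-\frac12\ln r$ lies between $\ln(1/v)+3$ and
$\ln(1/v)+5$. Take a rational $\epsilon>0$ so small that
\begin{equation}
\label{eps}
\epsilon\ln r\le1,\qquad\tfrac12(1-\epsilon)(\epsilon/r)^{2\epsilon}\ge e^{-1},\qquad
e^R\epsilon^{1/\ln r}\le\theta v/q.
\end{equation}
Finally, let $T$ be an integer within distance one of
\[
T_0\edfn(1-\theta)\ln q+\ln(1/\theta)-R_1+\ln c.
\]

Let us locate the rate. Keeping only outputs with a blank in the definition of $R_0$ gives
$R_0\le\ln(2|\calX|)<R$. Also, $C\le\ln|\calX|+\frac12\ln r<(1+1/\Delta)R$. On the other
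hand, uniform tags, uniform inputs to $W'$ and Fano's inequality give
$C\ge\frac34\ln q+\frac12\ln r-2$. This exceeds $R$, because $\ln q\ge2(R_1+5)$. The last
inequality also shows that $T>0$.

\medskip\noindent
{\it Direct part.} Draw the codewords independently. In each one, the label vector follows
$Q_n$, and the tags and the inputs of $W'$ are uniform and independent of everything else.
Use the rule (\ref{rule}) with threshold $T+\Delta$. The bound on $\Pr\{\calE_2\}$ then
holds for every code, and it suffices to bound the ensemble average of $\Pr\{\calE_1\}$.

Let $\bx$ be the transmitted input of $P_\theta$, with label vector $\ba$. Let $\by$ and
$\bz$ be the outputs of $P_\theta$ and $W'$. Except with exponentially small probability,
all of the following hold:
\begin{itemize}
\item[(i)] $\by$ and $\bx$ differ in at most $(\theta+1/\ln q)n\le2\theta n$ positions;
\item[(ii)] $\bz$ has at least $n/2-n/\ln r$ non--blank positions, at most $2\epsilon n$
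of which are wrong;
\item[(iii)] $\sum_{\ba'}Q_n(\ba')V(\ba|\ba')\le e^n\bar Z_n$.
\end{itemize}
The first two follow from the Chernoff bound, and the third from Markov's inequality. Fix
such a realization. Since $(1-\theta)(\theta v)^{2\theta}\ge e^{-2}$, (i) gives
$P_\theta(\by|\bx)\ge q^{-\theta n}e^{-3n}$. By (ii) and (\ref{eps}), the likelihood of the
transmitted codeword under $W$ is at least $q^{-\theta n}e^{-4n}$.

Call a competing codeword {\it close} if its $W'$--input differs from $\bz$ in at most
$n/\ln r$ non--blank positions. By (\ref{eps}) and (\ref{Zbar}), the total likelihood of
the competitors that are not close is at most
$e^{nR}\epsilon^{n/\ln r}\le(\theta/q)^n\bar Z_n$. By (ii), a competitor is close with
probability at most $2^ne^{2n}r^{-n/2}$. The expected number of close competitors is
therefore at most $e^{n(R_1+3)}$.

For a competitor with $P_\theta$--input $\bx'$ and label vector $\ba'$, let $\nu$ be the
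number of positions in which its tag agrees with that of $\by$. Then $\bE q^\nu\le2^n$.
Hence, the probability that some close competitor has $\nu>\beta n$ is at most
$e^{n(R_1+4)}q^{-\beta n}\le e^{-n}$. If $\nu\le\beta n$, then by (\ref{family}),
(\ref{near}) and (i),
\[
P_\theta(\by|\bx')\le\Big(\frac\theta q\Big)^nv^{-2\theta n}V(\ba|\ba')
\Big(\frac{q}{\theta v}\Big)^\nu\le e^{2n}\Big(\frac\theta q\Big)^nV(\ba|\ba')\,q^\nu.
\]
Closeness, $\nu$ and $\ba'$ are independent. So by (iii), the expected total likelihood of
the close competitors with $\nu\le\beta n$ is at most $e^{n(R_1+7)}(\theta/q)^n\bar Z_n$.
By Markov's inequality, with probability at least $1-2e^{-n}$, the total likelihood of all
competitors is at most $e^{n(R_1+9)}(\theta/q)^n\bar Z_n$. For large $n$, the likelihood
of the transmitted codeword then exceeds this total by a factor of at least
$e^{n[T_0+\Phi(\Psi)-14]}$. If $\calM$ halts, this factor is at least $e^{n(T+\Delta)}$,
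and the decision is correct.

\medskip\noindent
{\it Converse part.} Fix $p>0$, and let $n$ be large. Consider first a code for $P_\theta$
alone, with $L\ge e^{n(R_1-1)}$ messages and with probability of correct decoding at least
$p$. At least $pL/2$ of the messages satisfy $P_\theta(\calR_m|\bx_m)\ge p/2$. Let $m$ be
one of them. Each letter is changed by the channel with probability between
$\theta(1-1/q)$ and $\theta$. Hence, with probability at least $1-p/4$, the output differs
from $\bx_m$ in at least $(\theta-1/\ln q)n$ and at most $2\theta n$ positions. Each such
output has probability at most $q^{-\theta n}e^n$, so $\calR_m$ contains at least
$\frac p4q^{\theta n}e^{-n}$ of them. By (\ref{near}), each one satisfies
\[
P_\theta(\by|\bx_{m'})\ge(\theta/q)^ne^{-n}V(\ba_m|\ba_{m'})\qquad\mbox{for all }m'.
\]
Since $pL/2\ge2v^{-n}$, it follows from (\ref{pairs}) and (\ref{Zbar}) that
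\begin{equation}
\label{sub}
\Pr\{\calE_2\}\ge\frac{p^3}{32}\,L\,q^{\theta n}\Big(\frac\theta q\Big)^ne^{-2n}\bar Z_n
\ge\frac{p^3}{32}\,e^{-n[T_0+\Phi(\Psi)+3]}.
\end{equation}

Now consider a code for $W$ with at least $e^{n(R-1/4)}$ messages and with probability of
correct decoding at least $3p$. Condition on all the internal randomness of $W'$ and on its
inputs at the non--blank positions. This determines $\bz$. The message becomes uniform over
the subcode that agrees with these inputs, and the decoder becomes a decoder for this
subcode over $P_\theta$. We count decisions outside the subcode as erasures, which can
only reduce $\Pr\{\calE_2\}$.

With probability tending to one, there are at most $n/2+n/(2\ln r)$ non--blank positions.
Given such a set of positions, there are at most $r^{n/2}e^{n/2}$ subcodes. Those with
fewer than $e^{n(R_1-1)}$ messages thus have total probability at most $e^{-n/4}$. Also,
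the conditional probability of correct decoding is at least $p$ with probability at least
$2p$. So (\ref{sub}) applies with probability at least $p$. If $\calM$ does not halt, we
obtain
\begin{equation}
\label{conv}
\Pr\{\calE_2\}\ge\frac{p^4}{32}\,e^{-n(T-\Delta-11)}.
\end{equation}
Since $p>0$ is arbitrary, the second assertion follows, and Theorem \ref{known} is proved.

\begin{corollary}
No algorithm approximates $E_{\rm f}(R)$, or $E_{\rm sf}(R)$, within a fixed additive
constant for all positive rational DMC's and all integer rates in $(R_0,C)$.
\end{corollary}

\noindent
{\it Proof.} It suffices to show that for the channel of Theorem \ref{known}, both
exponents are at least $T+\Delta$ if $\calM$ halts, and at most $T-\Delta$ otherwise. For
$E_{\rm f}$, this is the theorem itself. If $\calM$ halts, keep the half of the messages
with the smallest conditional probabilities of $\calE_1$, and repeat the block until it is
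not erased. This gives $\bar n=n(1+o(1))$ and $P_e\le(2+o(1))e^{-n(T+\Delta)}$. If $\calM$
does not halt, take stop--feedback codes with $P_e\to0$, and erase whenever no decision has
been made by time $n=\lceil(1+\delta)\bar n\rceil$. By Markov's inequality, the probability
of correct decoding is at least $\delta/(1+\delta)-o(1)$. For small $\delta$, there are
eventually at least $e^{n(R-1/4)}$ messages. We apply (\ref{conv}) and let $\delta\to0$.
This proves the corollary.

\medskip
The corollary has a consequence for converse techniques. Suppose that an algorithm
generated, for each channel and rate, a sequence of valid rational upper bounds on
$E_{\rm f}(R)$ whose infimum is always within $\Delta$ of $E_{\rm f}(R)$. For the above
channel, one of these bounds would fall below $T+\Delta$ if and only if $\calM$ does not
halt. Running this algorithm alongside $\calM$ would solve the halting problem. Hence,
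every computable hierarchy of converse bounds has unbounded error over the class of
positive DMC's, even if no rate of convergence is demanded.

\section{Example -- Zero--Error List Decoding}

The zero--error list decoder depends only on the zero pattern of the channel, so it is
universal over all channels with that pattern. Its capacity $C_\ell$ lies between
Shannon's zero--error capacity and the capacity of erasure decoding with no undetected
errors at all. Multi--letter characterizations of $C_\ell$ are known \cite{ACZ},
\cite{Telatar}. They cannot be replaced by a computable one.

\begin{theorem}
\label{list}
No algorithm approximates $C_\ell$ within a fixed additive constant for all rational DMC's.
\end{theorem}

\noindent
{\it Proof.} Take $q\ge1/v$. Consider the channel whose input is $x=(a,i)\in\calX$ and
whose output is a random subset of $\calX$. The subset contains $x$, and it contains every
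other letter $(b,j)$ independently with probability $V(b|a)$. Let $\tilde V(x'|x)$ be the
probability that it contains $x'$. Since $0<V(b|a)<1$, an output is possible under $x'$
exactly when it contains $x'$. So the expected number of incorrect messages on the list is
\[
\frac1M\sum_{m\ne m'}\tilde V(\bx_{m'}|\bx_m).
\]
As $\tilde V((b,j)|(a,i))\ge V(b|a)$, this is at least $M\bar Z_n-1$, by (\ref{pairs}). On
the other hand, the average of $\tilde V((b,j)|(a,i))$ over independent uniform tags is at
most $V(b|a)+1/q\le2V(b|a)$. A random code with uniform tags and with label vectors drawn
under $Q_n$ therefore yields at most $M2^n\bar Z_n$. By (\ref{Zbar}),
\[
\ln c+\Phi(\Psi)-\ln2\le C_\ell\le\ln c+\Phi(\Psi).
\]
Theorem \ref{core} now completes the proof.

\section{Conclusion}

The single--letter theory of erasure decoding, for known and unknown channels, has no
computable counterpart for optimal codes over general DMC's. In particular, the question
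of whether Forney's exponents are universally achievable over a given pair of channels is
undecidable. Applying Theorem \ref{universal} to a machine that searches for a
contradiction in ZFC gives a specific pair of channels, a rate and a threshold for which,
if ZFC is consistent, the statement $\xio(R,T)=0$ is true but not provable in ZFC.

Two limitations should be kept in mind. First, the alphabets depend on the machine, and
the rates and thresholds are chosen by the reduction. Exact solutions for special
families, such as binary symmetric channels, are not excluded. Second, the argument relies
on the fact that in a product of probabilities, a loss at one position can be offset by a
gain at another. This is no longer so when undetected errors are forbidden and only the
erasure probability counts. Our method therefore leaves open the computability of the
zero--undetected--error capacity, as well as that of Shannon's zero--error capacity.

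\section*{Appendix -- Proof of Theorem \ref{core}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We pass from games to graphs, from graphs to subspaces, and from subspaces to the form
(\ref{Phi}). Apart from $\calM$, $\Delta$, $\calA$, $\Psi$ and $\Phi$, the notation here is
independent of Sections 3--7.

We identify $(\reals^d)^n$ with $\reals^d\otimes\reals^n$, and a $d\times d$ matrix $A$
with $A\otimes I_n$. For matrices acting on $\reals^n$ or on $\reals^d\otimes\reals^n$,
let $\tau=\frac1n\Tr$, so that in the latter case $\tau(I)=d$. Let
$\langle A,B\rangle=\tau(A^\top B)$, $\|A\|_2^2=\langle A,A\rangle$ and
$\|A\|_1=\tau(\sqrt{A^\top A})$. The operator norm is $\|A\|$, and the Euclidean norm of a
vector is $|\bx|$. All projections are orthogonal. The constants implicit in $O(\cdot)$
can be computed from the game alone. In particular, they do not depend on $n$.

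\subsection*{A.1\quad From games to graphs}

This step is a quantitative form of the known connection between perfect strategies and
projective packings of graphs \cite{MRV}. The rounding argument is standard
(cf.\ \cite{KPS}). For a simple graph on $\{1,\ldots,k\}$, an integer $m$, and real
symmetric $n\times n$ matrices $F_1,\ldots,F_k$, let
\[
p(F)=\frac m2-\frac12\sum_u\tau(F_u)+\sum_{u<v}A_{uv}\,\tau(F_uF_v),
\]
where $A$ is the strictly upper triangular part of the adjacency matrix.

\begin{lemma}
\label{graph}
One can compute a graph, an integer $m$ and a rational $\gamma>0$, such that:
\begin{enumerate}
\item If $\calM$ halts, then $p(P)=0$ for some $n$ and some real projections
$P_1,\ldots,P_k$.
\item Otherwise, $p(F)\ge\gamma$ for all $n$ and all $0\preceq F_u\preceq I$.
\end{enumerate}
\end{lemma}

\noindent
{\it Proof.} Take the game of Section 2, add a question that is never asked (so that
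$k\ge1$), and let $m$ be the number of questions. Call $(x,y,a,b)$ {\it losing} if
$\pi(x,y)>0$ and $w(x,y,a,b)=0$. The vertices are the pairs $(x,a)$ for which $(x,x,a,a)$
is not losing. Two distinct vertices $(x,a)$ and $(y,b)$ are adjacent if $x=y$, or if one
of $(x,y,a,b)$ and $(y,x,b,a)$ is losing. For projections $P_{xa}$, taken to be zero at
non--vertices,
\begin{equation}
\label{sos}
p(P)=\frac12\sum_x\Big\|\sum_aP_{xa}-I\Big\|_2^2+\sum\tau(P_{xa}P_{yb}),
\end{equation}
where the last sum runs over the edges with $x\ne y$. All terms are non--negative, and they
all vanish for a strategy of value $1$. Representing complex matrices by real ones of twice
the size proves the first assertion.

For the second, note that $p$ is affine in each $F_u$ separately, so it suffices to
consider projections. Suppose that $p=p(P)\le1$. Fix a question $x$ and suppress it from
the notation. Let $\varepsilon=\|\sum_aP_a-I\|_2\le\sqrt{2p}$. Then
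\[
2\sum_{a<b}\|P_aP_b\|_2^2=\varepsilon^2+\tau\Big(\sum_aP_a-I\Big)\le\varepsilon^2+\varepsilon,
\]
so $\|P_aP_b\|_2=O(p^{1/4})$ for $a\ne b$. Define successively
$N_a=I-\sum_{b<a}\tilde P_b$, and let $\tilde P_a$ be the spectral projection of
$N_aP_aN_a$ for the interval $[1/2,1]$. These projections are mutually orthogonal. Since
$\tilde P_a$ is a projection nearest to $N_aP_aN_a$ in $\|\cdot\|_2$,
\[
\|\tilde P_a-P_a\|_2\le2\|N_aP_aN_a-P_a\|_2
\le4\sum_{b<a}\big(\|\tilde P_b-P_b\|_2+\|P_bP_a\|_2\big).
\]
By induction, $\|\tilde P_a-P_a\|_2=O(p^{1/4})$. The same bound holds for the remainder
$I-\sum_a\tilde P_a$, which we add to one of the $\tilde P_a$. Doing this for every
question gives a strategy. For every losing quadruple, $\tau(P_{xa}P_{yb})=O(p^{1/2})$, by
(\ref{sos}) and the above. Hence, the value of the strategy is at least $1-O(p^{1/4})$. If
$\calM$ does not halt, this value is at most $1/2$, which gives a computable positive lower
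bound on $p$. This proves the lemma.

\subsection*{A.2\quad From graphs to subspaces}

Let $d=2k$. The next lemma replaces the quadratic function $p$ by a linear function of one
projection $\Pi$ on $\reals^d\otimes\reals^n$, under the single constraint $\Pi J\Pi=0$.

\begin{lemma}
\label{subspace}
One can compute an antisymmetric integer $d\times d$ matrix $J$ whose singular values are
at least $1$, a symmetric rational $d\times d$ matrix $C$ with $\|C\|\le1$, and rationals
$b$, $\sigma>0$ and $\zeta>0$, such that:
\begin{enumerate}
\item If $\calM$ halts, then for some $n$ there is a projection $\Pi$ with $\tau(\Pi)=k$,
$\Pi J\Pi=0$ and $\tau(C\Pi)\ge b+\sigma$.
\item Otherwise, for all $n$, every projection with $\|\Pi J\Pi\|_2\le\zeta$ satisfies
$\tau(C\Pi)\le b$.
\end{enumerate}
\end{lemma}

\noindent
{\it Proof.} For a large integer $\lambda$, to be chosen below, let
\[
D=\lambda\diag(1,2,\ldots,k),\qquad
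J=\begin{pmatrix}0&D\\-D&0\end{pmatrix},\qquad
H=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix}.
\]
The implicit constants below do not depend on $\lambda$. Given $\Pi$, let $S=I-\Pi$. For
$u\le k$, let $F_u$ and $F_u'$ be the diagonal $n\times n$ blocks of $S$ with indices $u$
and $k+u$. They lie between $0$ and $I$. Let
\[
\Xi\edfn JS+SJ-J=SJS-\Pi J\Pi,
\]
and define
\[
\ell(\Pi)=\tau(J^\top J\Pi)-\frac12\|J\|_2^2+\langle H,\Xi\rangle
-\sum_{u<v}A_{uv}\tau(F_u)+\frac12\sum_u\tau(F_u)-\frac m2.
\]
Every term is affine in $\Pi$. Thus, $\ell(\Pi)=\tau(C_0\Pi)+\ell_0$, where the symmetric
rational $d\times d$ matrix $C_0$ and the rational number $\ell_0$ do not depend on $n$.

Splitting $J$ into four blocks according to $\Pi$ and $S$, we get
\[
\tau(J^\top J\Pi)-\tfrac12\|J\|_2^2=\tfrac12\|\Pi J\Pi\|_2^2-\tfrac12\|SJS\|_2^2.
\]
Also, $\langle H,\Xi\rangle=\langle SHS,SJS\rangle-\langle H,\Pi J\Pi\rangle$. Put
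$y=\|S(J-H)S\|_2$ and $z=\|\Pi J\Pi\|_2$. Completing the square gives the identity
\begin{equation}
\label{ident}
\ell(\Pi)=-p(F)+e(\Pi)-\frac{y^2}2+\frac{z^2}2-\langle H,\Pi J\Pi\rangle,
\end{equation}
where
\[
e(\Pi)=\frac12\|SHS\|_2^2-\sum_{u<v}A_{uv}\,\tau\big(F_u(I-F_v)\big).
\]

We next show that $e(\Pi)$ is small. Let $E_u$ be the projection onto the blocks $u$ and
$k+u$, and let $S_0=\sum_uE_uSE_u$. We have $J^2=-\lambda^2\sum_uu^2E_u$ and
$J^2S-SJ^2=J\Xi-\Xi J$. Therefore,
\[
\lambda^2\|S-S_0\|_2\le\|J^2S-SJ^2\|_2\le2k\lambda\|\Xi\|_2.
\]
The $(u,k+u)$ block of $\Xi$ is $\lambda u(F_u+F_u'-I)$, so
$\|F_u+F_u'-I\|_2\le\|\Xi\|_2/\lambda$. For $u<v$, the only block of $E_uHE_v$ that can be
nonzero is $A_{uv}I$, in position $(u,k+v)$. Also, $E_vHE_u=-(E_uHE_v)^\top$ and
$E_uHE_u=0$. It follows that
\[
\tau(H^\top S_0HS_0)=2\sum_{u<v}A_{uv}\,\tau(F_uF_v').
\]
Since $\|S\|\le1$ and $\|S_0\|\le1$, the left--hand side differs from
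$\|SHS\|_2^2=\tau(H^\top SHS)$ by at most $2\|H\|\,\|H\|_2\|S-S_0\|_2$. Combining these
estimates with $\|\Xi\|_2\le y+\|H\|_2+z$, we obtain
\begin{equation}
\label{err}
|e(\Pi)|=O\big((1+y+z)/\lambda\big).
\end{equation}
If $\calM$ does not halt and $z\le1$, then (\ref{ident}), (\ref{err}) and Lemma
\ref{graph}, after maximization over $y$, give
\begin{equation}
\label{sound}
\ell(\Pi)\le-\gamma+O(1/\lambda)+O(z).
\end{equation}

Suppose now that $\calM$ halts. Let $P=\diag(P_1,\ldots,P_k)$, with the projections of
Lemma \ref{graph}, and let $\calN=\ker P\subseteq\reals^k\otimes\reals^n$. Both $\calN$ and
$\calN^\perp$ are invariant under $D$. Let $h$ be the upper triangular $k\times k$ matrix
with unit diagonal that is defined recursively by
\[
h_{uv}=-\frac1{\lambda(v^2-u^2)}\sum_{u<j\le v}jA_{uj}h_{jv},\qquad u<v.
\]
Then $(D^2-AD)h=hD^2$ and $\|h-I\|=O(1/\lambda)$. Consider the subspace
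\[
L=h\calN\oplus D^{-1}h^{-\top}D\,\calN^\perp,\qquad\mbox{for which}\qquad
L^\perp=h^{-\top}\calN^\perp\oplus DhD^{-1}\calN.
\]
Here, the two summands occupy the first $k$ and the last $k$ blocks. Let $\Pi$ be the
projection onto $L$. Since $\dim L=kn$, we have $\tau(\Pi)=k$. For $\alpha\in\calN$ and
$\beta\in\calN^\perp$,
\begin{align*}
(h\alpha)^\top D\,(D^{-1}h^{-\top}D\beta)&=\alpha^\top D\beta=0,\\
(h^{-\top}\beta)^\top(D-A)(DhD^{-1}\alpha)&=\beta^\top D\alpha=0.
\end{align*}
These equations say that $z=0$ and $y=0$, respectively. Moreover, $L^\perp$ is the image of
$\calN^\perp\oplus\calN$ under a matrix within $O(1/\lambda)$ of the identity. Hence,
$\|S-\diag(P,I-P)\|=O(1/\lambda)$, and so $p(F)=O(1/\lambda)$. By (\ref{ident}) and
(\ref{err}),
\begin{equation}
\label{complete}
\ell(\Pi)\ge-O(1/\lambda).
\end{equation}

Choose $\lambda$ large and $\zeta\le1$ small, so that the bound (\ref{complete}) is at
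least $-\gamma/4$, and the bound (\ref{sound}) is at most $-\gamma/2$ for $z\le\zeta$. We
obtain $C$, $b$ and $\sigma$ by dividing $C_0$, $-\gamma/2-\ell_0$ and $\gamma/4$ by an
integer larger than $\|C_0\|$. This proves the lemma.

\medskip
We will also need the following bound, which holds for every projection:
\begin{equation}
\label{rank}
\tau(\Pi)\le k+\tfrac12\|\Pi J\Pi\|_2^2.
\end{equation}
Indeed, if $L$ is the range of $\Pi$, then $L\cap J^{-1}L$ has dimension at least
$2n[\tau(\Pi)-k]$, and on this subspace $|\Pi J\Pi\bx|=|J\bx|\ge|\bx|$.

\subsection*{A.3\quad From subspaces to the quadratic form}

Let $\kappa=\ln(2/\sqrt3)$. Choose positive rationals $\eta$, $t$ and $\Lambda\ge4$, in
this order, such that
\begin{equation}
\label{par}
\eta\le\min\Big\{\frac14,\frac\sigma{60d}\Big\},\qquad\eta|b|\le\kappa,\qquad
t=\frac{\eta\sigma}{132d},\qquad
\frac{28d\|J\|^2}{t^3\sqrt\Lambda}\le\min\{\zeta^2,t\}.
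\end{equation}
Let $B=\frac12I-\eta C$, so that $\frac14I\preceq B\preceq\frac34I$. For
$x,x'\in\reals^d$, define
\[
\Psi_0(x,x')=\exp\Big\{-\frac12|x-x'|^2+\frac12x^\top Bx+\frac12x'^\top Bx'
+\Lambda\,x^\top Jx'\Big\}.
\]
Its product extension to $(\reals^d)^n$ is given by the same formula. For a distribution
$Q$ on $(\reals^d)^n$, let
\[
\phi(Q)=-\frac1n\ln\iint\Psi_0(\bx,\bx')\,Q(d\bx)Q(d\bx'),
\qquad\mbox{and put}\qquad\phi_0=k\kappa+\frac23\eta b\ge0.
\]

\begin{lemma}
\label{upper}
If $\calM$ does not halt, then $\phi(Q)\le\phi_0+\eta\sigma/6$ for every $n$ and every
finitely supported $Q$.
\end{lemma}

\noindent
{\it Proof.} We may assume that $\phi(Q)\ge0$. Let $N=dn$ and $\bX\sim Q$, and let $\bG$ be
an independent standard Gaussian vector in $\reals^N$.

\medskip\noindent
{\it Step 1: Couplings.} If $\bX$ and $\bX'$ are jointly distributed, each with law $Q$,
then Jensen's inequality gives
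\begin{equation}
\label{coupling}
0\le n\phi(Q)\le I(\bX;\bX')+\frac12\bE|\bX-\bX'|^2-\bE\{\bX^\top B\bX\}
-\Lambda\bE\{\bX^\top J\bX'\}.
\end{equation}
First, let $\bX'$ be a conditionally independent copy of $\bX$ given $\bX+\bG$, and put
$\omega=\bE|\bX|^2/N$. The first term on the right is at most $\frac N2\ln(1+\omega)$. The
second is the minimum mean square error of estimating $\bX$ from $\bX+\bG$, so it is at
most $N$. The last term vanishes by exchangeability. Hence,
$0\le\frac12\ln(1+\omega)+1-\omega/4$, which implies that $\bE|\bX|^2\le9N$. Returning to
(\ref{coupling}), we conclude that
\begin{equation}
\label{iso}
\bE\{\bX^\top J\bX'\}\le19N/\Lambda\qquad\mbox{for every coupling with }I(\bX;\bX')\le N.
\end{equation}

\medskip\noindent
{\it Step 2: Extraction of a subspace.} Let $\bY=\sqrt t\,\bX+\bG$. Let $Q_{\by}$ be the
law of $\bX$ given $\bY=\by$, let $\mu(\by)$ be its mean, and let
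$\Sigma=\bE\,{\rm Cov}(\bX|\bY)$. Conditioning on a weak Gaussian observation is a known way
to regularize a covariance at a small cost in information \cite{Eldan}, \cite{EM}. Here,
the cost is $I(\bX;\bY)\le\frac t2\bE|\bX|^2\le9tN/2$.

The Jacobian of $\mu$ at $\by$ is $\sqrt t\,{\rm Cov}(\bX|\bY=\by)$. Define
$f(\bz)=\bE\,\mu(\sqrt t\,\bX+\bz)$. Gaussian integration by parts gives
$\bE\{f(\bG)\bG^\top\}=\sqrt t\,\Sigma$. Therefore,
\[
f(\bz)=\bE\bX+\sqrt t\,\Sigma\bz+f_2(\bz),
\]
where the Hermite expansion of $f_2$ has only terms of degree two and above. Also,
$\bE|f_2(\bG)|^2\le\bE|f(\bG)|^2\le9N$.

Let $\rho=\Lambda^{-1/2}\le1/2$, and let $\Omega$ be an orthogonal matrix with
$\tau(\Sigma J\Sigma\Omega)=\|\Sigma J\Sigma\|_1$. Let
$\bG'=\rho\,\Omega\bG+\sqrt{1-\rho^2}\,\bG''$, where $\bG''$ is an independent standard
Gaussian vector. Take $\bX_1,\bX_2\sim Q$, independent of each other and of $(\bG,\bG')$.
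Given these four vectors, draw $\tilde{\bX}$ from $Q_{\sqrt t\bX_1+\bG}$ and,
independently, $\tilde{\bX}'$ from $Q_{\sqrt t\bX_2+\bG'}$. Both have law $Q$, and
\[
I(\tilde{\bX};\tilde{\bX}')\le I(\bG;\bG')=-\frac N2\ln(1-\rho^2)\le N.
\]
Moreover, $\bE\{\tilde{\bX}^\top J\tilde{\bX}'\}=\bE\{f(\bG)^\top Jf(\bG')\}$. If $g$ is a
Hermite component of degree $j$, then $\bE\{g(\bG')|\bG\}=\rho^jg(\Omega\bG)$, and
$g(\Omega\,\cdot)$ is a Hermite component of the same degree and norm. So components of
different degrees do not interact. The constant terms contribute zero, because $J$ is
antisymmetric. The linear terms contribute $\rho t\Tr(\Sigma J\Sigma\Omega)$. The rest
contribute at most $9N\rho^2\|J\|$ in absolute value. By (\ref{iso}),
\[
\rho tn\|\Sigma J\Sigma\|_1\le19N\rho^2+9N\rho^2\|J\|,\qquad\mbox{and so}\qquad
\|\Sigma J\Sigma\|_1\le\frac{28d\|J\|}{t\sqrt\Lambda}.
\]

Let $\Pi$ be the spectral projection of $\Sigma$ for $[t,\infty)$. We can write
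$\Pi=\Sigma^+\Sigma=\Sigma\Sigma^+$, where $\Sigma^+$ inverts $\Sigma$ on the range of
$\Pi$ and vanishes on its complement, so that $\|\Sigma^+\|\le1/t$. By (\ref{par}),
\[
\|\Pi J\Pi\|_2^2\le\|J\|\,\|\Pi J\Pi\|_1\le t^{-2}\|J\|\,\|\Sigma J\Sigma\|_1
\le\min\{\zeta^2,t\}.
\]
Lemma \ref{subspace} and (\ref{rank}) now give
\begin{equation}
\label{Pi}
\tau(C\Pi)\le b,\qquad\tau(\Pi)\le k+t.
\end{equation}

\medskip\noindent
{\it Step 3: Comparison with a Gaussian.} For finite measures $\alpha$ and $\beta$, let
\[
[\alpha,\beta]=\iint e^{-|\bx-\bx'|^2/2}\,\alpha(d\bx)\beta(d\bx').
\]
This bilinear form is positive semidefinite. Let $\tilde Q(\bx)=e^{\bx^\top B\bx/2}Q(\bx)$.
Averaging $\Psi_0(\bx,\bx')$ with $\Psi_0(\bx',\bx)$ replaces the antisymmetric factor by
a hyperbolic cosine, which is at least one. Together with the Cauchy--Schwarz inequality,
this gives, for every probability measure $\nu$,
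\begin{equation}
\label{CS}
e^{-n\phi(Q)}\ge[\tilde Q,\tilde Q]\ge[\tilde Q,\nu]^2/[\nu,\nu].
\end{equation}
Let $U$ be a symmetric $N\times N$ matrix with $0\prec U\preceq I$. Let $\nu$ be the
(possibly degenerate) Gaussian measure with mean $\mu(\by)$ and covariance $U^{-1}-I$.
Then $[\nu,\nu]=\det(2U^{-1}-I)^{-1/2}$, and
\[
[\tilde Q,\nu]=(\det U)^{1/2}\sum_{\bx}Q(\bx)
\exp\Big\{\frac12\bx^\top B\bx-\frac12(\bx-\mu(\by))^\top U(\bx-\mu(\by))\Big\}.
\]
We bound the last sum by Jensen's inequality in the form
$\ln\sum Qe^g\ge\sum Q_{\by}\,g-D(Q_{\by}\|Q)$, where $D(\cdot\|\cdot)$ is the
Kullback--Leibler divergence. Substituting in (\ref{CS}) and averaging over $\bY$, we get
\[
n\phi(Q)\le2I(\bX;\bY)-\bE\{\bX^\top B\bX\}+\Tr(U\Sigma)+\Tr\chi(U),\qquad
\chi(u)\edfn-\frac12\ln[u(2-u)].
\]
Now, $\bE\{\bX^\top B\bX\}\ge\Tr(B\Sigma)$. Also, since $\|C\|\le1$, we have
$\tau(C\Sigma)\le\frac23\tau(C\Pi)+\|\Sigma-\frac23\Pi\|_1$. By (\ref{Pi}),
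\begin{equation}
\label{spectral}
\phi(Q)\le9td+\frac23\eta b+\tau\Big[\Big(U-\frac12I\Big)\Sigma+\chi(U)\Big]
+\eta\Big\|\Sigma-\frac23\Pi\Big\|_1.
\end{equation}

We choose $U$ with the same eigenvectors as $\Sigma$. The last two terms of
(\ref{spectral}) are then $1/n$ times a sum over the eigenvalues $s$ of $\Sigma$. If $s<t$,
we let the corresponding eigenvalue of $U$ be $1$, and the summand is $s/2+\eta s\le t$. If
$s\ge t$, we let it be $\frac12-\varepsilon$, where $\varepsilon=\eta$ for $s\ge\frac23$
and $\varepsilon=-\eta$ otherwise. The summand is then
\[
-\varepsilon s+\chi\big(\tfrac12-\varepsilon\big)+\varepsilon\big(s-\tfrac23\big)
=\chi\big(\tfrac12-\varepsilon\big)-\tfrac23\varepsilon\le\kappa+5\eta^2,
\]
because $\chi(\frac12)=\kappa$, $\chi'(\frac12)=-\frac23$, and $\chi''\le10$ on
$[\frac14,\frac34]$. By (\ref{Pi}), at most $n(k+t)$ eigenvalues are of the second kind.
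Using (\ref{par}), we conclude that
\[
\phi(Q)\le\phi_0+11td+5d\eta^2\le\phi_0+\eta\sigma/6.
\]
This proves the lemma.

\begin{lemma}
\label{lower}
One can compute a finite set $\calA_0\subset\reals^d$ of rational points, such that if
$\calM$ halts, then the restriction $\Psi_1$ of $\Psi_0$ to $\calA_0\times\calA_0$
satisfies $\Phi(\Psi_1)\ge\phi_0+\eta\sigma/2$.
\end{lemma}

\noindent
{\it Proof.} Choose $\delta$, the reciprocal of a positive integer, with
$8\delta d(3+\Lambda\|J\|)\le\eta\sigma/6$. Let $\hat x$ be obtained from the real number
$x$ by rounding towards zero to a multiple of $\delta/2$ and clipping at $\pm2/\delta$.
Then $|\hat x|\le|x|$. If $X$ is a centered Gaussian variable of variance at most one, then
\[
\bE(X-\hat X)^2\le\frac{\delta^2}4+\frac{\delta^2}4\bE X^4\le\delta^2.
\]
We apply this quantizer to vectors coordinatewise, and let $\calA_0$ be its range on
$\reals^d$.

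Suppose that $\calM$ halts. Let $\Pi$ be the projection of Lemma \ref{subspace}, and let
$L$ be its range. Let $\nu$ be the standard Gaussian measure on $L$, and let $Q$ be the
probability measure proportional to $e^{-\bx^\top B\bx/2}\nu(d\bx)$. The antisymmetric
term of $\Psi_0$ vanishes on $L\times L$. With determinants taken on $L$,
\[
e^{-n\phi(Q)}=\frac{[\nu,\nu]}{\big(\int e^{-\bx^\top B\bx/2}\,d\nu\big)^2}
=3^{-kn/2}\det\Big(\frac32I-\eta\,\Pi C\Pi\Big)
\le\exp\Big\{-n\Big[k\kappa+\frac23\eta\,\tau(C\Pi)\Big]\Big\}.
\]
Thus, $\phi(Q)\ge\phi_0+\frac23\eta\sigma$.

The measure $Q$ is centered Gaussian with covariance at most $I$. Let $\bX\sim Q$ and
$N=dn$. By Markov's inequality, the event
\[
|\bX|\le2\sqrt N\quad\mbox{and}\quad|\bX-\hat{\bX}|\le2\delta\sqrt N
\]
has probability at least $1/2$. Let $\hat Q$ be the law of $\hat{\bX}$ given this event.
When both arguments of $\ln\Psi_0$ lie in the ball of radius $2\sqrt N$, its gradient in
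either argument has norm at most $2\sqrt N(3+\Lambda\|J\|)$. Hence, on this event,
quantizing both arguments changes $\ln\Psi_0$ by at most
$8\delta N(3+\Lambda\|J\|)\le n\eta\sigma/6$. The conditioning costs a factor of at most
four. Therefore,
\[
\Phi(\Psi_1)\ge\phi(\hat Q)\ge\phi_0+\frac{\eta\sigma}2-\frac{\ln4}n.
\]
Replacing $\Pi$ by a direct sum of its copies makes $n$ arbitrarily large and preserves
the three properties in Lemma \ref{subspace}. This proves the lemma.

\medskip
We can now finish. By Lemmas \ref{upper} and \ref{lower}, $\Phi(\Psi_1)$ is at least
$\phi_0+\eta\sigma/2$ if $\calM$ halts, and at most $\phi_0+\eta\sigma/6$ otherwise.
Compute a positive rational matrix $\Psi_2$ whose entries are within a factor of
$e^{\pm\eta\sigma/12}$ of those of $e^{\phi_0+\eta\sigma/3}\Psi_1$. By (\ref{Phi}),
$\Phi(\Psi_2)\ge\eta\sigma/12$ in the first case, and $\Phi(\Psi_2)\le-\eta\sigma/12$ in
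the second. Since $\Phi$ is a limit, $\Phi(\Psi_2^{\otimes j})=j\,\Phi(\Psi_2)$. Taking
$\calA=\calA_0^j$ and $\Psi=\Psi_2^{\otimes j}$, with an integer
$j\ge12\Delta/(\eta\sigma)$, proves Theorem \ref{core}.

\begin{thebibliography}{99}

\bibitem{ACZ}
R.~Ahlswede, N.~Cai, and Z.~Zhang, ``Erasure, list, and detection zero--error capacities
for low noise and a relation to identification,'' {\it IEEE Trans.\ Inform.\ Theory},
vol.~42, no.~1, 1996.

\bibitem{BMZ}
A.~Bhattacharyya, A.~Mehta, and Y.~Zhao, ``On the undecidability of quantum channel
capacities,'' arXiv:2601.22471.

\bibitem{BD}
H.~Boche and C.~Deppe, ``Computability of the channel reliability function and related
bounds,'' arXiv:2101.09754.

\bibitem{BCV}
L.~Bowen, M.~Chapman, and T.~Vidick, ``The Aldous--Lyons conjecture II: Undecidability,''
arXiv:2501.00173.

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, {\it Information Theory: Coding Theorems for Discrete
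Memoryless Systems}, Academic Press, 1981.

\bibitem{EM}
A.~El Alaoui and A.~Montanari, ``An information--theoretic view of stochastic
localization,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~68, no.~11, 2022.

\bibitem{Eldan}
R.~Eldan, ``Taming correlations through entropy--efficient measure decompositions with
applications to mean--field approximation,'' {\it Probab.\ Theory Related Fields},
vol.~176, 2020.

\bibitem{EF}
N.~Elkayam and M.~Feder, ``Universal decoding via the pairwise error probability,''
arXiv:2609.27887.

\bibitem{EP}
D.~Elkouss and D.~P\'erez--Garc\'{\i}a, ``Memory effects can make the transmission
capability of a communication channel uncomputable,'' arXiv:1601.06101.

\bibitem{Forney}
G.~D.~Forney, Jr., ``Exponential error bounds for erasure, list, and decision feedback
schemes,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~14, no.~2, 1968.

\bibitem{Gallager}
R.~G.~Gallager, {\it Information Theory and Reliable Communication}, Wiley, 1968.

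\bibitem{HWM}
W.~Huleihel, N.~Weinberger, and N.~Merhav, ``Erasure/list random coding error exponents are
not universally achievable,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~62, no.~10, 2016;
arXiv:1410.7005.

\bibitem{JNVWY}
Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen, ``${\rm MIP}^*={\rm RE}$,''
arXiv:2001.04383.

\bibitem{KPS}
S.--J.~Kim, V.~Paulsen, and C.~Schafhauser, ``A synchronous game for binary constraint
systems,'' {\it J.\ Math.\ Phys.}, vol.~59, 2018.

\bibitem{Li}
C.~T.~Li, ``Undecidability of network coding, conditional information inequalities, and
conditional independence implication,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~69,
no.~6, 2023.

\bibitem{MRV}
L.~Man\v{c}inska, D.~E.~Roberson, and A.~Varvitsiotis, ``On deciding the existence of
perfect entangled strategies for nonlocal games,'' {\it Chicago J.\ Theoret.\ Comput.\
Sci.}, 2016.

\bibitem{MF}
N.~Merhav and M.~Feder, ``Universal decoding with an erasure option,'' arXiv:cs/0604069,
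2006.

\bibitem{MS}
T.~S.~Motzkin and E.~G.~Straus, ``Maxima for graphs and a new proof of a theorem of
Tur\'an,'' {\it Canad.\ J.\ Math.}, vol.~17, 1965.

\bibitem{Moulin}
P.~Moulin, ``A Neyman--Pearson approach to universal erasure and list decoding,''
{\it IEEE Trans.\ Inform.\ Theory}, vol.~55, no.~10, 2009; arXiv:0801.4544.

\bibitem{SM}
A.~Somekh--Baruch and N.~Merhav, ``Exact random coding exponents for erasure decoding,''
{\it IEEE Trans.\ Inform.\ Theory}, vol.~57, no.~10, 2011.

\bibitem{Telatar}
\.{I}.~E.~Telatar, ``Zero--error list capacities of discrete memoryless channels,''
{\it IEEE Trans.\ Inform.\ Theory}, vol.~43, no.~6, 1997.

\bibitem{GN}
``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.

\bibitem{QC}
``The uncomputability of quantum capacity,'' arXiv:2612.19998.

\end{thebibliography}
\end{document}
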